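# The minimax efficiency bound in longitudinal partially linear single-index models under an arbitrary model for the errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how precisely the parameters of a longitudinal partially linear single-index model can be estimated when the joint law of all the errors is known only to lie in a given class. The covariates are i.i.d. across visits and the numbers of visits are unrestricted. The class is arbitrary, apart from a second moment bound and a weak concentration property. After an arbitrarily small enlargement of the class, the standardized minimax variance is the reciprocal of the least Fisher information per observation among all mixtures of its members. This extends Huber's minimax theorem from independent errors to errors with no prescribed structure. The bound is attained by estimating equations that turn any denoising algorithm, however irregular, into an asymptotically normal estimator. We also characterize the variance functions that a single estimator can attain. Two identities follow. If the error vector lies in a known set, the information is four times the principal Dirichlet eigenvalue of the slightly enlarged set. If the errors are unknown trajectories plus Gaussian noise, the number of observations lost is the minimax risk of denoising those trajectories, in units of the noise variance.

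## 1. Introduction

Let $n$ subjects be followed over time, the $i$th being seen at times $t_{i1},\dots,t_{im_i}$, and let the responses obey

$$Y_{ij}=Z_{ij}^\top\beta+\eta(X_{ij}^\top\theta)+e_{ij},\qquad i\le n,\ j\le m_i. \tag{1.1}$$

The parameters of interest are $\beta\in\mathbb R^d$ and the unit vector $\theta\in\mathbb R^p$. The link $\eta$ is unknown, and $N=\sum_i m_i$ is the total number of observations.

This partially linear single-index model is due to Carroll et al. (1997). Chen, Li, Liang and Wang (2015), henceforth CLLW, studied it for both bounded $m_i$ (sparse data) and diverging $m_i$ (dense data). Their covariates are i.i.d. over $(i,j)$ and independent of the errors, while the errors of a subject may be dependent. They showed that semiparametric generalized estimating equations (SGEE), weighted by the true inverse covariance matrices, improve on unweighted least squares. They left open the efficiency bound (their Remark 2) and the use of within-subject dependence in estimating the link (their Section 6).

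The bound must depend on what is known about the errors, and the literature has treated one kind of knowledge at a time. For sparse data, efficient covariance-weighted estimators are given by Wang, Carroll and Lin (2005), Cheng, Zhou and Huang (2014) and, for model (1.1), Cai and Wang (2019). Cheng, Honda and Li (2016) estimate a smooth covariance function and attain the Gaussian bound when $\max_i m_i=O(n^{1/8})$. Young and Shah (2024) allow growing groups and find the best weights in a given class. Bai (2023) derives a Gaussian bound for panels with a factor structure. Without normality, adaptive estimators exist for i.i.d. errors [Stone (1975), Bickel (1982)] and for time series driven by i.i.d. innovations [Drost, Klaassen and Werker (1997)].

The closest predecessor of our result is the theorem of Huber (1964): over a convex set of univariate error laws, the minimax variance is the reciprocal of the least Fisher information. Bickel and Klaassen (1986) use mixtures in a related way for independent observations with incidental parameters. Goldenshluger and Polyak (1993) showed that random regressors permit estimation under essentially arbitrary noise, but we know of no exact efficiency bound in that generality.

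In this paper the model for the errors is any class $\mathcal P_N$ of laws of the whole vector $e=(e_{ij})\in\mathbb R^N$. We need only a moment bound and a concentration property. These hold for nonrandom errors of bounded mean square, for such errors plus Gaussian noise, and for many independent subjects with arbitrary dependence within each. Let $\Omega$ be the design matrix defined in Section 3. In a sense made precise in Theorem 2,

$$\text{minimax covariance matrix}\ \sim\ \Omega^{-1}\Big/\inf_{q}\int_{\mathbb R^N}\frac{|\nabla q|^2}{q}, \tag{1.2}$$

where $q$ runs over the densities of slightly smoothed mixtures of members of $\mathcal P_N$. The same formula covers sparse, dense and unbalanced data.

The lower bound in (1.2) follows from the van Trees inequality. The difficulty is to attain it. The score of a least favorable mixture is an unstructured function of $N$ variables, and it must be evaluated at residuals whose Euclidean distance from $e$ diverges. Our main tool, Lemma 1, shows that after Gaussian smoothing every bounded vector field responds almost linearly to small independent perturbations of its coordinates. An entropy argument then shows that one such field works with high probability under every law in the class.

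Several ingredients are borrowed. Smoothed scores appear in Stone (1975) and Gupta et al. (2022). The connection between scores and denoising is due to Brown (1971); see also Bickel and Collins (1983) and Vincent (2011). We combine estimating functions by the score matching of Hyvärinen (2005), in the spirit of Qu, Lindsay and Li (2000) and Feng et al. (2024).

Section 2 describes the estimators and Section 3 states the main theorems. Section 4 evaluates the bound for three families of models, and Section 5 gives two examples in closed form. Section 6 concludes. The regularity conditions are in Appendix A and the proofs are in Appendix B.

## 2. Estimation methodology

We number the observations $a=1,\dots,N$ and put $W_a=(Z_a^\top,X_a^\top)^\top$. Write $\theta=\theta(\vartheta)=(\sqrt{1-|\vartheta|^2},\vartheta^\top)^\top$, with Jacobian $\dot\theta(\vartheta)$. Let

$$\gamma=(\beta^\top,\vartheta^\top)^\top,\qquad \mu_{\gamma,\eta}(w)=z^\top\beta+\eta(x^\top\theta).$$

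The parameter spaces $\Theta$ for $\gamma$ and $\mathcal H$ for $\eta$ are given in Assumption 3. Throughout, $\xi$ is a standard normal vector in $\mathbb R^N$, independent of everything else.

**Pilot estimators.** Fix disjoint sets $T_1,T_2$ of $n_0=\lceil N/\log N\rceil$ observations each. Let $T$ contain the remaining $N_1$ observations. Choose a finite subset of $\Theta\times\mathcal H$ whose regression functions form an $N^{-2/5}$-net in the supremum norm. By the usual entropy bound for functions with a Lipschitz derivative, its log-cardinality can be taken to be $O(N^{1/5})$.

Let $(\tilde\gamma,\tilde\eta)$ minimize

$$\sum_{a\in T_1}\phi\{Y_a-\mu_{\gamma,\eta}(W_a)-b\},\qquad \phi(x)=\sqrt{1+x^2},$$

over this subset, jointly with $b\in N^{-1}\mathbb Z\cap[-\log^2N,\log^2N]$. Put $\tilde\mu=\mu_{\tilde\gamma,\tilde\eta}$ and $\tilde U_a=X_a^\top\tilde\theta$. Form the residuals $\tilde e_a=Y_a-\tilde\mu(W_a)$ for all $a\le N$.

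Let $\tilde\rho$ be the regressogram of $W_a$ on $\tilde U_a$, $a\in T_2$, with $\lceil N^{1/3}\rceil$ equal cells and value zero on empty cells. With $\tilde u=x^\top\tilde\theta$, define

$$\tilde D(w)=\big(z^\top,\ \tilde\eta'(\tilde u)\,x^\top\dot\theta(\tilde\vartheta)\big)^\top .$$

Let $\tilde\Lambda(w)$ be the same expression with $(z,x)$ replaced by $w-\tilde\rho(\tilde u)$ and $\tilde u$ unchanged. Let $\hat\Omega$ be the sample cross-covariance matrix of $\tilde\Lambda(W_a)$ and $\tilde D(W_a)$ over $T$.

**Estimating functions from denoisers.** A *denoiser at level $t>0$* is a measurable map $g:\mathbb R^N\to[-B,B]^N$. We think of $y-tg(y)$ as an estimate of $e$ from $y=e+\sqrt t\,\xi$. The *gain* of $g$ at a fixed vector $e$ is

$$\Gamma(g,t;e)=\frac1t-\frac{E|y-tg(y)-e|^2}{Nt^2}=\frac1N E\Big\{\frac{2}{\sqrt t}\langle\xi,g(y)\rangle-|g(y)|^2\Big\}. \tag{2.1}$$

Take denoisers $g_1,\dots,g_{k_0}$ at levels $t_1,\dots,t_{k_0}$. Let $\Pi$ be the orthogonal projection onto the vectors that vanish outside $T$ and sum to zero. Define

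$$G_k(y)=\Pi\,E\,g_k(y+\sqrt{t_k}\,\xi).$$

These fields are smooth, with $\operatorname{div}G_k(y)=t_k^{-1/2}E\langle\Pi\xi,g_k(y+\sqrt{t_k}\xi)\rangle$. For a ridge constant $\lambda>0$, put

$$\mathbf A(y)=\Big(\frac{\operatorname{div}G_k(y)}{N_1}\Big)_k,\qquad \mathbf S(y)=\Big(\frac{\langle G_k(y),G_l(y)\rangle}{N_1}\Big)_{k,l},\qquad \mathbf w=(\mathbf S+\lambda\,\mathrm{Id})^{-1}\mathbf A,$$

$$I(y)=\mathbf w^\top\mathbf A,\qquad \nu(y)=\mathbf w^\top\mathbf S\mathbf w/I(y)^2 .$$

**Final estimators.** With $\hat G=\sum_k\mathbf w_k(\tilde e)G_k(\tilde e)$, define

$$\hat\gamma=\tilde\gamma+\{N_1I(\tilde e)\hat\Omega\}^{-1}\sum_{a\in T}\tilde\Lambda(W_a)\hat G_a. \tag{2.2}$$

We set $\hat\gamma=\tilde\gamma$ if the inverse does not exist. The link estimator $\hat\eta$ is the local linear regression on $\tilde U_a$, with kernel $K$ and bandwidth $h$, of the pseudo-responses

$$Y_a^*=\tilde\eta(\tilde U_a)-\tilde D(W_a)^\top(\hat\gamma-\tilde\gamma)+\hat G_a/I(\tilde e),\qquad a\in T. \tag{2.3}$$

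If the bound $B$ is ignored, the linear denoiser $g(y)=(\Sigma+t\,\mathrm{Id})^{-1}y$ gives a one-step SGEE with working covariance $\Sigma+t\,\mathrm{Id}$. The construction equally accepts thresholding, clustering of subjects, or any other algorithm.

## 3. Theoretical properties

All limits are taken as $N\to\infty$, and every statement also applies along subsequences. Fix $(\gamma_0,\eta_0)$ and let $U=X^\top\theta_0$. Define

$$D=\big(Z^\top,\eta_0'(U)X^\top\dot\theta(\vartheta_0)\big)^\top,\qquad\Lambda=D-E(D\mid U),\qquad\Omega=E\Lambda\Lambda^\top,$$

$$\mathcal N_N=\{(\gamma,\eta)\in\Theta\times\mathcal H:\ |\gamma-\gamma_0|+\|\eta-\eta_0\|_\infty\le N^{-2/5}\}.$$

Let $\mathcal F$ be generated by $e$ and the covariates in $T_1\cup T_2$. We write $V_N\approx \mathrm N(0,\Sigma_N)$ when the bounded Lipschitz distance between the conditional law of $V_N$ given $\mathcal F$ and $\mathrm N(0,\Sigma_N)$ tends to zero in probability.

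The first theorem uses no probability model for the errors.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and fix $k_0,B,t_1,\dots,t_{k_0},\lambda$ and $j>0$. The following holds uniformly over $(\gamma,\eta)\in\mathcal N_N$, over the denoisers, and over nonrandom $e$ with $|e|^2\le N\log N$.*

*There is an $\mathcal F$-measurable vector $e^*=e+c\mathbf 1+r$, with $|c|\le C_1$ and $|r|^2\le C_1N/\log N$, such that $I(\tilde e)-I(e^*)=o_P(1)$. Here $C_1$ depends only on $\Theta$, $\mathcal H$ and the bound on $Z$. On the event $\{I(e^*)\ge j\}$ we have $\nu(\tilde e)-\nu(e^*)=o_P(1)$ and*

$$\sqrt N(\hat\gamma-\gamma)\approx \mathrm N\big(0,\ \nu(e^*)\,\Omega^{-1}\big). \tag{3.1}$$

*Moreover, $\nu(y)\le1/I(y)$ whenever $I(y)>0$, and uniformly in $y$,*

$$I(y)\ge\max_k\Gamma(g_k,t_k;y)-\lambda-o(1). \tag{3.2}$$

**Remark 1.** The gain of a denoiser is thus converted into information about $\gamma$, and the best denoiser in the list need not be known. The matrix $\nu(\tilde e)\hat\Omega^{-1}$ estimates the variance in (3.1) whether or not the model that suggested the denoisers is correct.

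We now define the efficiency bound. For a law $Q$ on $\mathbb R^N$ with density $q$, let

$$J(Q)=\frac4N\int|\nabla\sqrt q|^2$$

be its Fisher information per coordinate. We set $J(Q)=\infty$ unless $\sqrt q\in H^1(\mathbb R^N)$. Write $Q_t=Q*\mathrm N(0,t\,\mathrm{Id})$. For a sequence of classes $\mathcal P=(\mathcal P_N)$, define

$$J_N(t)=\inf\{J(Q_t):\ Q\text{ is a mixture of members of }\mathcal P_N\},$$

$$J^*(\mathcal P)=\lim_{t\downarrow0}\ \liminf_{N\to\infty}J_N(t).$$

The limit in $t$ exists by monotonicity and may be infinite.

Fix a vector $\ell\ne0$. The standardized risk under the error law $P$, and the minimax variance, are

$$\mathcal R_N(\hat\gamma,P,M)=\sup_{(\gamma,\eta)\in\mathcal N_N}E\min\Big[\frac{N\{\ell^\top(\hat\gamma-\gamma)\}^2}{\ell^\top\Omega^{-1}\ell},\,M\Big],$$

$$V(\mathcal P)=\lim_{M\to\infty}\limsup_{N\to\infty}\ \inf_{\hat\gamma}\ \sup_{P\in\mathcal P_N}\mathcal R_N(\hat\gamma,P,M).$$

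The infimum is over all estimators. Finally, let $\mathcal P_N^\varepsilon$ consist of the laws of $e+r$, where $e$ has a law in $\mathcal P_N$ and $|r|\le\varepsilon\sqrt N$ almost surely. The perturbation $r$ may depend on $e$. In other words, the model is required to hold only up to a root mean square error $\varepsilon$.

**Theorem 2.** *Under Assumptions 1–4,*

$$\lim_{\varepsilon\downarrow0}V(\mathcal P^\varepsilon)=\frac1{J^*(\mathcal P)}, \tag{3.3}$$

*and*

$$\frac1{\liminf_NJ_N(0)}\ \le\ V(\mathcal P)\ \le\ \frac1{J^*(\mathcal P)}. \tag{3.4}$$

*The upper bounds are approached by estimators of the form (2.2) that do not depend on $\ell$, on $(\gamma_0,\eta_0)$ or on the covariate law.*

**Remark 2.** Identity (3.3) requires no densities, convexity, independence or stationarity. The enlargement discards only information that an arbitrarily small perturbation of the errors would destroy. It is unnecessary whenever the two sides of (3.4) agree, as they do in Corollaries 1 and 2 and in both examples of Section 5.

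If the errors are i.i.d. with a law in a set that is closed under mixing, then $J_N(0)$ is the least univariate Fisher information in that set. This is Huber's value. In general the mixtures are taken over laws of the entire array, which is how the formula accounts for features of the errors that the data cannot reveal.

A minimax value describes only the worst case. The next theorem describes which variances can be attained simultaneously. Let $i_N:\mathcal P_N\to[j_0,j_1]$, with $0<j_0<j_1<\infty$, be a target for the information at each law. Call it *attainable* if for every $\alpha>0$ there are $\varepsilon>0$ and estimators $\hat\gamma$ such that, for every $M$,

$$\limsup_N\ \sup_{P\in\mathcal P_N}\ \sup_{P'\in\{P\}^\varepsilon}\big\{\mathcal R_N(\hat\gamma,P',M)-1/i_N(P)\big\}\le\alpha .$$

**Theorem 3.** *Under Assumptions 1–4, $(i_N)$ is attainable if and only if*

$$J^*\big(\{P\in\mathcal P_N:\ i_N(P)\ge j\}\big)\ge j\qquad\text{for every }j>0,$$

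*with the convention $\inf\emptyset=\infty$. In that case estimators of the form (2.2) suffice.*

**Remark 3.** When $J(P)$ is bounded over the class, the choice $i_N(P)=J(P)$ gives a necessary and sufficient condition for uniform adaptation in the above sense. The condition is that mixing laws with information at least $j$, and smoothing slightly, must not produce information below $j$. The proof also shows that one estimator approaches the bounds $1/J^*$ of any finite list of models at once. Choosing among finitely many error models therefore costs nothing to first order.

The same variance factor applies to the link.

**Theorem 4.** *In the setting of Theorem 1, let $(\gamma,\eta)=(\gamma_0,\eta_0)$ and let Assumption 5 hold at $u_1\ne u_2$. Put*

$$\mathcal E(u)=\hat\eta(u)-\eta_0(u)-\tfrac12h^2\eta_0''(u)\int z^2K(z)\,dz .$$

*Then, on $\{I(e^*)\ge j\}$,*

$$\sqrt{Nh}\,\{\mathcal E(u_1)-\mathcal E(u_2)\}\approx \mathrm N\Big(0,\ \nu(e^*)\Big\{\frac1{f_{\theta_0}(u_1)}+\frac1{f_{\theta_0}(u_2)}\Big\}\int K^2\Big).$$

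**Remark 4.** We consider differences because the level of $\eta$ is not identified when the errors need not be centered. For dense data with a random intercept, CLLW obtain the rate $\sqrt n$ for the link. Theorem 4 shows that this restriction concerns only the level, as Efromovich (1999) found for long-memory errors. We make no optimality claim for $\hat\eta$.

## 4. Evaluation of the efficiency bound

Assumptions 1–3 are in force in this section and the next. We begin with the model for which GEE was designed.

**Corollary 1.** *Let $\max_im_i=o(N)$. Let $\mathcal P_N$ consist of all laws with independent subjects, mean zero, given covariance matrices $\Sigma_i\succeq c_0\,\mathrm{Id}$ with $c_0>0$, and $Ee_{ij}^4\le C$. Suppose that it contains the Gaussian law. Then*

$$V(\mathcal P)=\limsup_N\frac{N}{\sum_i\operatorname{tr}\Sigma_i^{-1}}.$$

This is the variance of the SGEE with the true weights. That estimator is therefore minimax when the covariances are all that is known. Other kinds of knowledge lead to different answers.

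**Corollary 2.** *Let $F_N$ be nonempty closed subsets of $\{|\mathbf f|^2\le CN\}$. Let $e=\mathbf f+\sigma\xi$ with unknown $\mathbf f\in F_N$, and put*

$$\mathrm{df}_N(\sigma)=\sigma^{-2}\inf_{\hat{\mathbf f}}\sup_{\mathbf f\in F_N}E|\hat{\mathbf f}(\mathbf f+\sigma\xi)-\mathbf f|^2 .$$

*Then, for all but countably many $\sigma>0$,*

$$V(\mathcal P)=\limsup_N\frac{N\sigma^2}{N-\mathrm{df}_N(\sigma)}. \tag{4.1}$$

*If each $F_N$ is star-shaped about the origin, (4.1) holds for every $\sigma>0$.*

**Remark 5.** A linear nuisance space costs as many observations as its dimension. By (4.1), an arbitrary nuisance set costs its normalized minimax denoising risk. Donoho, Johnstone and Montanari (2013) found that the same quantity predicts phase transitions in compressed sensing.

If each subject's trajectory is restricted separately, minimax risks add. The effective sample size is then $\sum_i(m_i-\mathrm{df}_i)$, where $\mathrm{df}_i$ is the normalized risk for subject $i$. This interpolates between sparse and dense data, and no subject needs to be negligible.

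Now suppose that there is no noise model at all. Let $\lambda_1(O)$ be the smallest eigenvalue of the negative Laplacian on an open set $O$ with Dirichlet boundary conditions. Let $F^\varepsilon=\{y:\operatorname{dist}(y,F)<\varepsilon\sqrt N\}$.

**Corollary 3.** *Let $F_N$ be as in Corollary 2, and let $\mathcal P_N$ be the set of point masses on $F_N$. Then*

$$\lim_{\varepsilon\downarrow0}V(\mathcal P^\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_N\frac{N}{4\lambda_1(F_N^\varepsilon)}.$$

**Remark 6.** Dirichlet eigenvalues are known to give the second-order term of the minimax risk for a restricted normal mean in fixed dimension [Levit (1980), Bickel (1981)]. Here the eigenvalue is that of a set of error vectors in growing dimension, and it gives the leading term.

## 5. Worked examples

Both examples use a balanced design, $m_i=m$. For comparison, a GEE with a nonrandom symmetric $N\times N$ weight matrix $\mathbf W$ has standardized variance $N\,E|\mathbf We|^2/(\operatorname{tr}\mathbf W)^2$. This is at least $s^2$ whenever $Eee^\top=s^2\,\mathrm{Id}$.

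### 5.1. Errors of bounded size

**Proposition 1.** *Fix $m$, and suppose only that the errors are nonrandom with $m^{-1}\sum_je_{ij}^2\le b^2$ for every subject. Then*

$$V(\mathcal P)=\frac{b^2m^2}{4z_m^2},$$

*where $z_m$ is the first positive zero of the Bessel function of order $m/2-1$.*

| $m$ | 1 | 2 | 4 | 10 | 30 | $m\to\infty$ |
|---|---|---|---|---|---|---|
| $V/b^2$ | 0.101 | 0.173 | 0.272 | 0.434 | 0.630 | 1 |

Averaging over errors equal to $\pm b$ shows that every GEE with nonrandom weights has worst-case variance at least $b^2$. With four visits, such a GEE needs about 3.7 times as many subjects as the minimax estimator.

### 5.2. Many latent classes of subjects

Suppose that each subject follows one of $H$ mean trajectories, as in the grouped fixed effects model of Bonhomme and Manresa (2015). Thus $e_i=\mathbf f_{k(i)}+\sigma\xi_i$ with $|\mathbf f_k|^2\le b^2m$. Neither the trajectories nor the labels $k(i)$ are known, and no separation between classes is assumed.

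**Proposition 2.** *If $m\to\infty$, $H/n\to0$ and $m^{-1}\log H\to\tau\in[0,\infty)$, then*

$$V(\mathcal P)=\min\{\sigma^2\exp(2\tau),\ \sigma^2+b^2\}.$$

With known labels the variance would be $\sigma^2$. Unknown labels multiply it asymptotically by $H^{2/m}$, until it reaches the worst-case variance of least squares.

## 6. Conclusions and discussions

For model (1.1) with i.i.d. covariates, the efficiency problem reduces to minimizing Fisher information over mixtures of the admissible error laws. The reduction holds for any pattern of visits and any error model satisfying Assumption 4. It gives the minimax variance and the set of attainable variance functions.

Two limitations remain. First, the optimal denoiser comes from a minimax theorem and need not be efficiently computable, although Theorem 1 applies to any denoiser one can compute. Second, independence of the covariates across visits is used in both bounds. With serially dependent covariates, the off-diagonal entries of the Fisher information matrix enter the lower bound, and we have not proved a matching upper bound.

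## Appendix A: Regularity conditions

The observation times are treated as fixed. The classes $\mathcal P_N$ and the denoisers may depend on them.

**Assumption 1.** The $W_a$ are i.i.d. with a law not depending on $N$, and are independent of $e$. The vector $Z$ is bounded by a known constant and $|X|\le1$.

**Assumption 2.** For $\theta$ near $\theta_0$, the index $X^\top\theta$ has a density $f_\theta$ that is bounded uniformly in $\theta$. The function $\rho(u,\theta)=E(W\mid X^\top\theta=u)$ has a version that is Lipschitz in $(u,\theta)$.

**Assumption 3.** The set $\Theta\subset\mathbb R^d\times\{|\vartheta|<1\}$ is compact and has $\gamma_0$ in its interior. The class $\mathcal H$ consists of the functions on $[-1,1]$ for which $\|\eta\|_\infty$, $\|\eta'\|_\infty$ and the Lipschitz constant of $\eta'$ are at most $L$. For $\eta_0$ these bounds are strict. The matrix $\Omega$ is positive definite, and for some $c_1>0$,

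$$\operatorname{Var}\{\mu_{\gamma,\eta}(W)-\mu_{\gamma_0,\eta_0}(W)\}\ge c_1|\gamma-\gamma_0|^2\qquad\text{on }\Theta\times\mathcal H .$$

**Assumption 4.** There are $C_0<\infty$ and $0<\chi_N\to0$ such that, for all $P\in\mathcal P_N$ and all 1-Lipschitz $f:\mathbb R^N\to\mathbb R$,

$$E_P|e|^2\le C_0N,\qquad\operatorname{Var}_Pf(e)\le\chi_NN .$$

**Assumption 5.** The kernel $K$ is a bounded symmetric density with compact support, and $h\asymp N^{-1/5}$. Near each of $u_1,u_2\in(-1,1)$, the link $\eta_0$ is twice continuously differentiable. The function $(u,\theta)\mapsto f_\theta(u)$ is continuous and positive at $(u_1,\theta_0)$ and $(u_2,\theta_0)$.

**Remark 7.** The independence conditions in Assumption 1 are those of CLLW. The conditions on the design in Assumptions 2 and 3 hold, for example, when $X$ is uniform on the unit ball, $Z$ is independent of $X$ with nonsingular covariance, and $\eta_0'$ is bounded away from zero.

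The variance condition in Assumption 4 is trivial for nonrandom errors. For $\mathbf f+\sigma\xi$ it follows from the Gaussian Poincaré inequality. Mixtures of such laws need no separate treatment, since adding mixtures to $\mathcal P_N$ changes neither $V(\mathcal P)$ nor $J^*(\mathcal P)$.

Assumption 4 also holds if the subjects are independent, $\max_im_i=o(N)$, and the $e_{ij}^2$ are uniformly integrable. To see this, fix $\alpha>0$ and clip the errors at a level $b$ so large that the change has second moment at most $\alpha^2N$. On $[-b,b]^N$ put $d(x,x')=\sum_im_i1\{x_i\ne x_i'\}$, where $x_i$ is the block of subject $i$. Then

$$|f(x)-f(x')|\le2b\sqrt{d(x,x')}\le\alpha\sqrt N+\frac{b^2d(x,x')}{\alpha\sqrt N}.$$

Hence $f$ is within $\alpha\sqrt N$ of $\bar f(x)=\inf_{x'}\{f(x')+b^2d(x,x')/(\alpha\sqrt N)\}$. The Efron–Stein inequality gives $\operatorname{Var}\bar f\le b^4\alpha^{-2}\max_im_i=o(N)$. The standard deviation of $f(e)$ is therefore at most $2\alpha\sqrt N+o(\sqrt N)$.

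## Appendix B: Proofs of the main results

We write $\|\cdot\|$ for the $L^2$ norm of a random variable. The symbol $\lesssim$ denotes inequality up to a constant times a power of $\log N$.

### B.1. Proof of Theorem 1

**Lemma 1.** *Let $(x_a,\delta_a)$, $a\le N$, be independent pairs of centered real random variables, and put $\kappa_a=Ex_a\delta_a$. Suppose that*

$$|x_a|\le A,\qquad|\delta_a|\le C_2,\qquad|\kappa_a|\le\bar\kappa,\qquad E\delta_a^2\le v,\qquad0<v\le N^{-1/2}.$$

*Let $g:\mathbb R^N\to[-B,B]^N$ be measurable, $G(y)=Eg(y+\sqrt t\xi)$ and $\varrho=\sqrt Nv+\sqrt v$. There are $C$ and $N_0$, depending only on $(C_2,B,t)$, such that for $N\ge N_0$ and every $y$,*

$$\big\||G(y+\delta)-G(y)|\big\|\le C\sqrt N\varrho,\qquad\|\operatorname{div}G(y+\delta)-\operatorname{div}G(y)\|\le CN\varrho, \tag{B.1}$$

$$\Big\|\langle x,G(y+\delta)-G(y)\rangle-\sum_a\kappa_a\partial_aG_a(y)\Big\|\le C\big(A\sqrt N\varrho+N\bar\kappa\varrho+NAv\big). \tag{B.2}$$

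*Proof.* By translation and scaling, take $y=0$ and $t=1$. Let $\mathsf E_a$ integrate out the $a$th pair, and let $\mathsf D_a=\mathrm{id}-\mathsf E_a$. For a square integrable function $f$ of $\xi$, put

$$\mathsf Tf=E_\xi f(\xi+\delta)=E_\xi\Big\{f(\xi)\prod_aL_a\Big\},\qquad L_a=\exp(\delta_a\xi_a-\delta_a^2/2).$$

Thus $\mathsf T$ is a tensor product of one-dimensional operators $\mathsf T_a$. We shall use

$$E_\xi(L_a-1)^2=\exp(\delta_a^2)-1\le C\delta_a^2,\qquad E_\xi(L_a-1-\delta_a\xi_a)^2\le C\delta_a^4. \tag{B.3}$$

*Step 1: a dimension-free bound.* In one dimension, write $f=f_0+f_1$ with $f_0$ constant and $f_1$ centered. By (B.3) and $E\delta_a=0$,

$$\operatorname{Var}\mathsf T_af\le C_3v\|f_1\|^2,\qquad|E\mathsf T_af-f_0|\le C_3v\|f_1\|.$$

Let $R=1/(2C_3v)$, which is at least 2 for large $N$. Then

$$(E\mathsf T_af)^2+R\operatorname{Var}\mathsf T_af\le(|f_0|+C_3v\|f_1\|)^2+\tfrac12\|f_1\|^2\le(1+2C_3^2v^2)\|f\|^2 .$$

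This bounds the norm of $(\mathsf E_a+\sqrt R\,\mathsf D_a)\mathsf T_a$. Operator norms multiply under Hilbert tensor products. In $N$ dimensions, the Hoeffding components $(\mathsf Tf)_{\mathcal S}$, $\mathcal S\subset\{1,\dots,N\}$, therefore satisfy

$$\sum_{\mathcal S}R^{|\mathcal S|}\|(\mathsf Tf)_{\mathcal S}\|^2\le(1+2C_3^2v^2)^N\|f\|^2\le C\|f\|^2 .$$

Since $k\le R^{k-1}$ for integers $k\ge1$,

$$\operatorname{Var}\mathsf Tf\le\sum_b\|\mathsf D_b\mathsf Tf\|^2=\sum_{\mathcal S}|\mathcal S|\,\|(\mathsf Tf)_{\mathcal S}\|^2\le Cv\|f\|^2. \tag{B.4}$$

The functions $\mathsf E_aL_a$ of $\xi_a$ are independent with mean one. By (B.3) their variances are at most $Cv^2$, so their product has variance at most $CNv^2$. Hence $|E\mathsf Tf-Ef(\xi)|\le C\sqrt Nv\|f\|$. Together with (B.4), this gives

$$\|\mathsf Tf-Ef(\xi)\|\le C\varrho\|f\|. \tag{B.5}$$

*Step 2: proof of (B.1).* For the first bound, apply (B.5) to each coordinate $g_a$. For the second, note that $\operatorname{div}G(\delta)=\mathsf Tf-\langle\delta,G(\delta)\rangle$ with $f(\xi)=\langle\xi,g(\xi)\rangle$. Here $\|f\|\le BN$, $Ef(\xi)=\operatorname{div}G(0)$ and $\|\langle\delta,G(\delta)\rangle\|\le BN\sqrt v$.

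*Step 3: proof of (B.2).* Put $F_a=G_a(\delta)-G_a(0)$ and $M_a=\mathsf D_a(x_aF_a)$. The $\mathsf D_a$ are commuting orthogonal projections. For $a\ne b$ we therefore have

$$EM_aM_b=E(\mathsf D_bM_a)(\mathsf D_aM_b),\qquad\|\mathsf D_bM_a\|\le A\|\mathsf D_bF_a\|.$$

By (B.4) and (B.5),

$$\Big\|\sum_aM_a\Big\|^2\le A^2\sum_a\Big(\|F_a\|^2+\sum_b\|\mathsf D_bF_a\|^2\Big)\le CA^2N\varrho^2 .$$

It remains to treat $x_aF_a-M_a=\mathsf E_a(x_aF_a)$. By (B.3), $\mathsf E_a(x_aL_a)=\kappa_a\xi_a+r_a(\xi_a)$ with $\|r_a\|\le CAv$. Thus $\mathsf E_a(x_aF_a)=\mathsf Tf^{(a)}$, where

$$f^{(a)}=E_{\xi_a}\big[g_a(\xi)\{\kappa_a\xi_a+r_a(\xi_a)\}\big].$$

We have $\|f^{(a)}\|\le C(\bar\kappa+Av)$ and $Ef^{(a)}=\kappa_a\partial_aG_a(0)+O(Av)$. Now (B.5) gives

$$\|\mathsf E_a(x_aF_a)-\kappa_a\partial_aG_a(0)\|\le C(\bar\kappa\varrho+Av).$$

Summing over $a$ completes the proof. ∎

In the next lemma, moments refer to a new covariate $W$, given $\mathcal F$. Put $\tilde U=X^\top\tilde\theta$, $\Delta=\mu_{\gamma,\eta}-\tilde\mu$, $\zeta=\eta-\tilde\eta$ and $\tilde\Omega=\operatorname{Cov}(\tilde\Lambda,\tilde D)$.

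**Lemma 2.** *In the setting of Theorem 1, with probability tending to one uniformly,*

$$\operatorname{Var}\Delta\lesssim N^{-4/5},\qquad|\tilde\gamma-\gamma|\lesssim N^{-2/5},\qquad E|\zeta'(\tilde U)|=O(N^{-1/9}),$$

$$\operatorname{Cov}(\tilde\Lambda,\Delta)=\tilde\Omega(\gamma-\tilde\gamma)+o(N^{-1/2}),\qquad\tilde\Omega=\Omega+o(1),\qquad\operatorname{Var}\tilde\Lambda=\Omega+o(1).$$

*Proof.* Let $\Phi(x)=n_0^{-1}\sum_{a\in T_1}\phi(e_a+x)$. The average of $|e_a|$ over $T_1$ is at most $\log N$, so the minimizer $x_0$ of $\Phi$ satisfies $|x_0|\le1+2\log N$. At least half of these $|e_a|$ are at most $2\log N$. Hence $1\lesssim\Phi''(x)\le1$ for $|x|\le2\log^2N$.

For a candidate $(\gamma',\eta',b)$, put $f=\mu_{\gamma,\eta}-\mu_{\gamma',\eta'}-b-x_0$. Up to scaling and an additive constant, its criterion is

$$n_0^{-1}\sum_{a\in T_1}\{\phi(e_a+x_0+f(W_a))-\phi(e_a+x_0)\}.$$

Its mean is $E\Phi(x_0+f(W))-\Phi(x_0)$, which is $\gtrsim\|f\|^2$ and at most $\|f\|^2$. The summands are bounded by $|f(W_a)|$. By Bernstein's inequality and a union bound, with probability tending to one every criterion deviates from its mean by $\lesssim\|f\|N^{-2/5}+N^{-4/5}$. Some candidate has $\|f\|\le2N^{-2/5}$, so the minimizer has $\|f\|\lesssim N^{-2/5}$.

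This proves the first claim. The second follows from Assumption 3 and the definition of $\mathcal N_N$.

Taylor expansion gives

$$\Delta(w)=\tilde D(w)^\top(\gamma-\tilde\gamma)+\zeta(\tilde u)+O\big(|\zeta'(\tilde u)|\,|\gamma-\tilde\gamma|+|\gamma-\tilde\gamma|^2\big). \tag{B.6}$$

In particular $\operatorname{Var}\zeta(\tilde U)\lesssim N^{-4/5}$.

Divide $[-1,1]$ into $O(N^{1/9})$ intervals of length at most $N^{-1/9}/(4L)$. If $|\zeta'|>N^{-1/9}$ somewhere in an interval, then $|\zeta'|>N^{-1/9}/2$ throughout it. The part of that interval where $|\zeta-E\zeta(\tilde U)|\le N^{-1/3}$ then has length at most $4N^{-2/9}$. Since $f_{\tilde\theta}$ is bounded,

$$P\{|\zeta'(\tilde U)|>N^{-1/9}\}\le N^{2/3}\operatorname{Var}\zeta(\tilde U)+CN^{-1/9}=O(N^{-1/9}).$$

As $\zeta'$ is bounded, the third claim follows.

A regressogram with $k$ equal cells, bounded responses and a Lipschitz regression function has mean integrated squared error $O(k/n_0+k^{-2})$ [Györfi et al. (2002), Theorem 4.3]. Hence $\|\tilde\rho(\tilde U)-\rho(\tilde U,\tilde\theta)\|\lesssim N^{-1/3}$ with probability tending to one. Conditioning on $\tilde U$ gives $|\operatorname{Cov}\{\tilde\Lambda,\zeta(\tilde U)\}|\lesssim N^{-1/3-2/5}$. The fourth claim now follows from (B.6), because $1/9+2/5>1/2$.

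The argument for the third claim also applies to $\eta_0-\tilde\eta$. Therefore $\tilde D\to D$ and $\tilde\Lambda\to\Lambda$ in $L^2$. Since $\operatorname{Cov}(\Lambda,D)=\Omega$, the last two claims follow. ∎

*Completion of the proof.* Let $c=E\{\Delta(W)\mid\mathcal F\}$. For $a\in T$ put

$$\delta_a=\Delta(W_a)-c,\qquad x_a=\tilde\Lambda(W_a)-E\{\tilde\Lambda(W)\mid\mathcal F\},$$

and set both to zero outside $T$. Since $\Delta$ is uniformly bounded, $e^*=\tilde e-\delta$ has the stated form.

Apply Lemma 1 conditionally on $\mathcal F$, to $\Pi g_k$ and to each coordinate of $x_a$. Put $\kappa=\operatorname{Cov}(\tilde\Lambda,\Delta)$. By Lemma 2 we may take $v\lesssim N^{-4/5}$, $\varrho\lesssim N^{-3/10}$, $\bar\kappa\lesssim N^{-2/5}$ and $A=O(1)$.

By (B.1), the values of $\mathbf A$ and $\mathbf S$ at $\tilde e$ and at $e^*$ differ by $o_P(N^{-1/4})$. These quantities are bounded and $\lambda$ is fixed, so the same holds for $\mathbf w$ and $I$, and for $\nu$ on $\{I(e^*)\ge j\}$.

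The coordinates of $G_k$ vanish outside $T$ and sum to zero. So (B.2) gives

$$\sum_{a\in T}\tilde\Lambda(W_a)G_{k,a}(\tilde e)=\sum_ax_aG_{k,a}(e^*)+N_1\kappa\,\mathbf A_k(e^*)+o_P(\sqrt N).$$

We may replace $\mathbf A_k(e^*)$ by $\mathbf A_k(\tilde e)$, because $|\kappa|\lesssim N^{-2/5}$. Multiply by $\mathbf w_k(\tilde e)$ and sum over $k$. With $G^*=\sum_k\mathbf w_k(e^*)G_k(e^*)$, we obtain

$$\sum_{a\in T}\tilde\Lambda(W_a)\hat G_a=\sum_ax_aG_a^*+N_1I(\tilde e)\kappa+o_P(\sqrt N). \tag{B.7}$$

Since $\hat\Omega-\tilde\Omega=O_P(N^{-1/2})$, Lemma 2 and (2.2) yield, on $\{I(e^*)\ge j\}$,

$$\sqrt N(\hat\gamma-\gamma)=\frac{\Omega^{-1}}{I(e^*)\sqrt N}\sum_ax_aG_a^*+o_P(1).$$

Given $\mathcal F$, the $G_a^*$ are bounded constants. The $x_a$, $a\in T$, are bounded, centered and i.i.d., with covariance $\Omega+o(1)$. The Lindeberg theorem gives (3.1).

Finally, $\mathbf w^\top\mathbf S\mathbf w\le I$, so $\nu\le1/I$. Also

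$$I=\max_{\mathbf z}\{2\mathbf z^\top\mathbf A-\mathbf z^\top(\mathbf S+\lambda\,\mathrm{Id})\mathbf z\}\ge2\mathbf A_k-\mathbf S_{kk}-\lambda .$$

Jensen's inequality gives $|G_k|^2\le E|g_k|^2$. Moreover $|E\langle\xi-\Pi\xi,g_k\rangle|\le B\sqrt{N(2n_0+1)}=o(N)$. Comparison with (2.1) proves (3.2). ∎

### B.2. Proof of Theorem 2

Let $\operatorname{ent}$ denote differential entropy and $W_1,W_2$ the Wasserstein distances. We use the following standard facts for laws with finite second moments. For (a)–(c) see Dembo, Cover and Thomas (1991). Fact (d) is the flat case of the HWI inequality of Otto and Villani; see Villani (2003), Section 9.4.

- (a) The score $\psi=-\nabla\log q_t$ of $Q_t$ equals $t^{-1/2}E(\xi\mid e+\sqrt t\xi=\cdot\,)$. The quantity $J(Q_t)$ is at most $1/t$ and is nonincreasing in $t\ge0$.
- (b) $\frac{d}{dt}\operatorname{ent}(Q_t)=NJ(Q_t)/2$ for $t>0$.
- (c) $NJ(Q)\ge\operatorname{tr}\operatorname{Cov}(Q)^{-1}$ and $J(Q)\ge2\pi\exp\{1-2\operatorname{ent}(Q)/N\}$.
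- (d) $\operatorname{ent}(R)-\operatorname{ent}(Q)\le W_2(R,Q)\sqrt{NJ(Q)}$.

The next lemma uses the Wasserstein continuity of smoothed entropy, an idea from Polyanskiy and Wu (2016).

**Lemma 3.** *If $W_2(R,Q)\le\omega\sqrt N$, then $J(R_t)\ge J(Q_{2t})-4\omega t^{-3/2}$.*

*Proof.* By (a) and (d), $|\operatorname{ent}(R_s)-\operatorname{ent}(Q_s)|\le\omega N/\sqrt t$ for $s\ge t$. By (b) and monotonicity,

$$\frac{Nt}2J(R_t)\ge\operatorname{ent}(R_{2t})-\operatorname{ent}(R_t)\ge\operatorname{ent}(Q_{2t})-\operatorname{ent}(Q_t)-\frac{2\omega N}{\sqrt t}\ge\frac{Nt}2J(Q_{2t})-\frac{2\omega N}{\sqrt t}.\qquad∎$$

**Lemma 4.** *For every $j<J^*(\mathcal P)$ there are $t,B,\varepsilon>0$ and denoisers $g_N$, bounded by $B$, such that*

$$\sup_{P'\in\mathcal P_N^\varepsilon}P'\{\Gamma(g_N,t;e)<j\}\to0 .$$

*Proof. Step 1: conditioning hardly moves a law.* Put $\alpha_N=\chi_N^{1/4}$. Let $P\in\mathcal P_N$, and let $R^\circ\le P/\alpha_N$ be a probability measure. Kantorovich duality and Assumption 4 give $W_1(R^\circ,P)\le\sqrt{\chi_NN}/\alpha_N$.

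Project both laws onto the ball of radius $\sqrt{C_0N}$. Under $P$ the mean squared displacement is at most $\operatorname{Var}_P|e|\le\chi_NN$. Under $R^\circ$ it is at most $\chi_NN/\alpha_N$. Projection does not increase $W_1$, and $W_2^2\le2\sqrt{C_0N}\,W_1$ on the ball. Hence $W_2(R^\circ,P)\le\omega_N\sqrt N$, with $\omega_N\to0$ uniformly.

Let $\mathcal Q$ be the set of finite mixtures of conditional laws $P'(\cdot\mid\mathcal A)$, where $P'\in\mathcal P_N^\varepsilon$ and $P'(\mathcal A)\ge\alpha_N$. If $P'$ is the law of $e+r$ with $e\sim P$, the law of $e$ given $e+r\in\mathcal A$ is at most $P/\alpha_N$. So $P'(\cdot\mid\mathcal A)$ is within $(\varepsilon+\omega_N)\sqrt N$ of $P$ in $W_2$. Convexity of $W_2^2$ and Lemma 3 give

$$J(R_t)\ge J_N(2t)-4(\varepsilon+\omega_N)t^{-3/2}\qquad\text{for all }R\in\mathcal Q. \tag{B.8}$$

*Step 2: one denoiser for all of $\mathcal Q$.* If $\psi$ is the score of $R_t$, then (a) and (2.1) give

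$$\int\Gamma(g,t;e)\,dR(e)=J(R_t)-N^{-1}\int|g-\psi|^2\,dR_t .$$

By Jensen's inequality $\int\psi_a^4\,dR_t\le3/t^2$. Clipping each $\psi_a$ to $[-B,B]$ therefore achieves at least $J(R_t)-3/(tB)^2$.

The denoisers bounded by $B$ form a convex weak-star compact subset of $L^\infty$. The displayed functional is concave and upper semicontinuous in $g$, and affine in $R$. The minimax theorem of Fan (1953) allows us to exchange the maximum over $g$ and the infimum over $R$. So some $g_N$ satisfies

$$\inf_{R\in\mathcal Q}\int\Gamma(g_N,t;e)\,dR(e)\ge J_N(2t)-4(\varepsilon+\omega_N)t^{-3/2}-3/(tB)^2 .$$

Choose $t$, and then $B$ and $\varepsilon$, so that the right side exceeds $j$ for large $N$. If $\mathcal A=\{\Gamma(g_N,t;\cdot)<j\}$ had $P'(\mathcal A)\ge\alpha_N$, then $R=P'(\cdot\mid\mathcal A)$ would violate this inequality. ∎

*Upper bounds.* Let $0<j'<j<J^*$. Take $g_N$ from Lemma 4, and denote the radius it provides by $3\varepsilon$. Let $c_1,\dots,c_{k_0}$ be an $\varepsilon$-net of $[-C_1,C_1]$. Use (2.2) with

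$$g_k(y)=g_N(y-c_k\mathbf 1),\qquad t_k=t,\qquad\lambda=(j-j')/2 .$$

Suppose that $e$ has a law in $\mathcal P_N^\varepsilon$. Then $|e|^2\le N\log N$ with probability tending to one uniformly, so Theorem 1 applies conditionally on $e$.

Let $c_k$ be the net point nearest to $c$. For large $N$, the vector $e^*-c_k\mathbf 1$ is within $2\varepsilon\sqrt N$ of $e$, so its law lies in $\mathcal P_N^{3\varepsilon}$. Lemma 4 and (3.2) give $I(e^*)\ge j'$ with probability tending to one uniformly.

The truncated loss is bounded and Lipschitz. By (3.1), $\mathcal R_N\le1/j'+o(1)$ uniformly, for every $M$. Hence $V(\mathcal P)\le V(\mathcal P^\varepsilon)\le1/j'$. Let $j'\uparrow J^*$.

*Lower bounds.* Fix $M$ and $\alpha>0$. Put $\varpi=\Omega^{-1}\ell/(\ell^\top\Omega^{-1}\ell)^{1/2}$, so that $\operatorname{Var}(\varpi^\top\Lambda)=1$. Choose a polynomial $\varphi$ with $\operatorname{Var}\{\varpi^\top D-\varphi(U)\}<1+\alpha$. For $|s|\le\sqrt M/2$, let

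$$\gamma_s=\gamma_0+s\varpi/\sqrt N,\qquad\eta_s=\eta_0-s\varphi/\sqrt N+c_N(s).$$

The constant $c_N(s)=O(N^{-1/2})$ is chosen to keep $E\mu_{\gamma_s,\eta_s}(W)$ fixed. For large $N$ this path lies in $\mathcal N_N$. Moreover, $d_s=\sqrt N\,\partial_s\mu_{\gamma_s,\eta_s}$ then has mean zero and variance at most $1+\alpha$.

Let the errors have any law $Q$ with $J(Q)<\infty$ and score $\psi$. Since $\sqrt q\in H^1$, the model indexed by $s$ is differentiable in quadratic mean. By Assumption 1 its Fisher information is

$$N^{-1}E\Big\{\sum_ad_s(W_a)\psi_a(e)\Big\}^2=\operatorname{Var}(d_s)\,J(Q)\le(1+\alpha)J(Q).$$

Give $s$ the squared cosine prior on $[-\sqrt M/2,\sqrt M/2]$, whose Fisher information is $4\pi^2/M$. Any $\hat\gamma$ yields the estimator $\sqrt N\ell^\top(\hat\gamma-\gamma_0)/(\ell^\top\Omega^{-1}\ell)^{1/2}$ of $s$. After clipping to the support of the prior, its squared error is at most the truncated loss.

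The van Trees inequality states that the Bayes quadratic risk is at least the reciprocal of the sum of the average model information and the prior information [Gassiat and Stoltz (2024)]. Therefore

$$\mathcal R_N(\hat\gamma,Q,M)\ge\{(1+\alpha)J(Q)+4\pi^2/M\}^{-1}. \tag{B.9}$$

The risk under a mixture is at most the supremum of the risks under its components. This gives the lower bound in (3.4).

For $t<\varepsilon^2$, we have $P(\sqrt t|\xi|>\varepsilon\sqrt N)\to0$. If $Q$ is a mixture from $\mathcal P_N$, then $Q_t$ is therefore within $o(1)$ in total variation of a mixture from $\mathcal P_N^\varepsilon$. Applying (B.9) to $Q_t$ gives

$$V(\mathcal P^\varepsilon)\ge1/\liminf_NJ_N(t)\ge1/J^* .$$

This completes the proof of (3.3). ∎

### B.3. Proof of Theorem 3

Write $\mathcal P^{(j)}$ for the subclass on which $i_N\ge j$. If the target is attainable, then for each $\alpha$ some enlargement of $\mathcal P^{(j)}$ has minimax variance at most $1/j+\alpha$. By (3.3), $J^*(\mathcal P^{(j)})\ge j$.

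Conversely, fix $\alpha$. Choose a finite grid containing $j_0$ and $j_1$ whose consecutive reciprocals differ by at most $\alpha/2$. For each grid point $j$, the upper bound argument of Section B.2 supplies a list of denoisers. That list gives risk at most $1/j+\alpha/2+o(1)$ on an enlargement of $\mathcal P^{(j)}$.

Pool these lists, using the largest $B$ and the smallest $\lambda$ and $\varepsilon$. Since (3.2) involves the maximum over the list, the pooled estimator satisfies all the risk bounds. At $P$, use the bound for the largest grid point not exceeding $i_N(P)$. ∎

### B.4. Proof of Theorem 4

Fix $u\in\{u_1,u_2\}$. For $a\in T$ and $l=0,1$, put

$$z_a=(\tilde U_a-u)/h,\qquad k_a^{(l)}=h^{-1/2}K(z_a)z_a^l,\qquad x_a^{(l)}=k_a^{(l)}-E(k_a^{(l)}\mid\mathcal F).$$

The variables $x_a^{(l)}$ have bounded variance and are $O(N^{1/10})$. Hence $\kappa^{(l)}=E(x_a^{(l)}\delta_a\mid\mathcal F)$ satisfies $|\kappa^{(l)}|\lesssim N^{-2/5}$.

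The right side of (B.2) is now $\lesssim N^{3/10}$, so (B.7) holds with $k_a^{(l)}$ in place of $\tilde\Lambda(W_a)$. Chebyshev's inequality gives $\sum_Tk_a^{(l)}\delta_a=N_1\kappa^{(l)}+o_P(\sqrt N)$. Therefore

$$\sum_{a\in T}k_a^{(l)}\{\hat G_a/I(\tilde e)-\delta_a\}=\frac{1}{I(e^*)}\sum_{a\in T}x_a^{(l)}G_a^*+o_P(\sqrt N). \tag{B.10}$$

Near $u$ the density of $\tilde U$ is bounded below, and $\zeta'$ is Lipschitz. Lemma 2 thus gives $|\zeta'|=O(N^{-1/18})$ there. By (2.3), (B.6) and Theorem 1,

$$Y_a^*=\eta_0(\tilde U_a)-c+\{\hat G_a/I(\tilde e)-\delta_a\}+o_P(N^{-2/5}),$$

uniformly over the observations that receive positive weight.

For $l=0,1,2$, we have $(Nh)^{-1}\sum_TK(z_a)z_a^l\to f_{\theta_0}(u)\int z^lK(z)\,dz$ in probability. Solving the local linear equations and using (B.10) gives

$$\sqrt{Nh}\,\{\mathcal E(u)+c\}=\frac{\sum_{a\in T}x_a^{(0)}G_a^*}{\sqrt N\,I(e^*)f_{\theta_0}(u)}+o_P(1).$$

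The variance of $x_a^{(0)}$ tends to $f_{\theta_0}(u)\int K^2$. The covariance of its versions at $u_1$ and $u_2$ is $O(h)$. The constant $c$ cancels in the difference, and the Lindeberg theorem completes the proof. ∎

### B.5. Proofs of the corollaries

*Corollary 1.* Assumption 4 holds by Remark 7. Every mixture has the same covariance matrix. By (c), with equality for the Gaussian law,

$$J_N(t)=N^{-1}\sum_i\operatorname{tr}(\Sigma_i+t\,\mathrm{Id})^{-1}\ge\frac{c_0}{c_0+t}J_N(0).$$

The two sides of (3.4) therefore agree. ∎

*Corollary 2.* By (a), a prior $\pi$ on $F_N$ has Bayes denoising risk $N\sigma^2-N\sigma^4J(\pi_{\sigma^2})$. This is Brown's identity. Since $F_N$ is compact, the supremum of the Bayes risks is the minimax risk. Hence $J_N(t)=\iota_N(\sigma^2+t)$, where

$$\iota_N(s)=\frac{1-\mathrm{df}_N(\sqrt s)/N}{s}.$$

The function $\liminf_N\iota_N$ is nonincreasing, so it has at most countably many discontinuities. At every other point the two sides of (3.4) agree.

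If $F_N$ is star-shaped, then $\mathrm{df}_N(\sigma)$ is nonincreasing in $\sigma$, because it is the minimax risk of $F_N/\sigma$ at unit noise. So $J_N(t)\ge J_N(0)\sigma^2/(\sigma^2+t)$, and there are no exceptions. ∎

*Corollary 3.* By Rayleigh's principle, $4\lambda_1(F_N^\varepsilon)/N$ is the infimum of $J(R)$ over laws whose root density lies in $H_0^1(F_N^\varepsilon)$. Such a law is within $\varepsilon\sqrt N$ in $W_2$ of a law on $F_N$. By (a) and Lemma 3,

$$4\lambda_1(F_N^\varepsilon)/N\ge J_N(2t)-4\varepsilon t^{-3/2}.$$

Let $N\to\infty$, then $\varepsilon\to0$, then $t\to0$. The limit of the left side is at least $J^*$.

Conversely, let $Q$ be a law on $F_N$ and take $t=\varepsilon^2/9$. Choose a cutoff $0\le\upsilon\le1$ that equals one on $F_N^{\varepsilon/2}$, vanishes outside $F_N^{3\varepsilon/4}$, and has $|\nabla\upsilon|\le4/(\varepsilon\sqrt N)$. Then $\int\upsilon^2q_t\ge P(|\xi|<3\sqrt N/2)\to1$. The test function $\upsilon\sqrt{q_t}$ gives

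$$4\lambda_1(F_N^\varepsilon)/N\le\{1+o(1)\}\big\{\sqrt{J_N(t)}+8/(\varepsilon N)\big\}^2 .$$

The lower limit of the right side is at most $J^*$. Now apply (3.3). ∎

### B.6. Proofs of the propositions

*Proposition 1.* A marginal score is a conditional expectation of the joint score. The trace of the Fisher information is therefore at least the sum of the traces for the individual subjects, with equality under independence. So $J_N(t)$ equals the corresponding infimum for one ball of radius $b\sqrt m$ in $\mathbb R^m$.

Laws on that ball form a weakly compact set, and Fisher information is weakly lower semicontinuous. The infimum is therefore right-continuous at $t=0$. By Rayleigh's principle its value there is $4/m$ times the principal eigenvalue $z_m^2/(mb^2)$ of the ball. Apply (3.4). ∎

*Proposition 2.* The set of mean arrays is star-shaped. By the proof of Corollary 2, it suffices to find the limit of $J_N(0)$.

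For any prior on this set, the labels have entropy at most $n\log H$. Given labels with class sizes $n_k$, the mutual information between the trajectories and $e$ is at most $\sum_k(m/2)\log(1+n_kb^2/\sigma^2)$. By concavity, the total mutual information is at most

$$n\log H+\frac{Hm}2\log\Big(1+\frac{nb^2}{H\sigma^2}\Big)=N\{\tau+o(1)\}.$$

The entropy of $e$ exceeds that of $\sigma\xi$ by this mutual information. The two inequalities in (c) now give

$$J_N(0)\ge\max\{\sigma^{-2}\exp(-2\tau),\ (\sigma^2+b^2)^{-1}\}-o(1).$$

If $\tau=0$, a point mass attains this bound. If $\tau>0$, we use the soft covering argument of Wyner (1975). Take $0<s^2<b^2$ and $0<\sigma_1<\sigma$ with $\frac12\log(1+s^2/\sigma_1^2)<\tau$. Draw $\mathbf f_1,\dots,\mathbf f_H$ independently from $\mathrm N(0,s^2\mathrm{Id}_m)$, and let $\pi$ be uniform on them. Put $R=\mathrm N\{0,(s^2+\sigma_1^2)\mathrm{Id}_m\}$.

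Let $\mathcal L$ be the log density ratio of $\mathrm N(\mathbf f_1,\sigma_1^2\mathrm{Id}_m)$ to $R$, evaluated at a draw from the former. It is a sum of $m$ i.i.d. integrable terms with mean $\frac12\log(1+s^2/\sigma_1^2)$. Jensen's inequality over $\mathbf f_2,\dots,\mathbf f_H$ gives

$$E\,\mathrm{KL}(\pi_{\sigma_1^2}\,\|\,R)\le E\log\{1+\exp(\mathcal L)/H\}\le\log2+E(\mathcal L-\log H)_+=o(m).$$

Talagrand's (1996) inequality $W_2^2(\cdot,R)\le2(s^2+\sigma_1^2)\mathrm{KL}(\cdot\,\|\,R)$ then gives $EW_2^2(\pi_{\sigma_1^2},R)=o(m)$. Projecting the atoms onto the ball of radius $b\sqrt m$ costs a further $o(m)$ in mean square. Hence some admissible set of $H$ trajectories has $W_2(\pi_{\sigma_1^2},R)=o(\sqrt m)$.

Apply Lemma 3 in dimension $m$ with $2t=\sigma^2-\sigma_1^2$. It gives $J(\pi_{\sigma^2})\le(s^2+\sigma_1^2)^{-1}+o(1)$. Independent uniform labels give the same information per coordinate in dimension $N$. Finally, let $\sigma_1\uparrow\sigma$ and then $s^2\uparrow\min[b^2,\sigma^2\{\exp(2\tau)-1\}]$. ∎

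## References

Bai, J. (2023). Efficiency of QMLE for dynamic panel data models with interactive effects. arXiv:2312.07881.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9** 1301–1309.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

Bickel, P. J. and Collins, J. R. (1983). Minimizing Fisher information over mixtures of distributions. *Sankhyā A* **45** 1–19.

Bickel, P. J. and Klaassen, C. A. J. (1986). Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. *Adv. Appl. Math.* **7** 55–69.

Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* **83** 1147–1184.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

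Cai, Q. and Wang, S. (2019). Efficient estimation in partially linear single-index models for longitudinal data. *Scand. J. Stat.* **46** 116–141.

Carroll, R. J., Fan, J., Gijbels, I. and Wand, M. P. (1997). Generalized partially linear single-index models. *J. Amer. Statist. Assoc.* **92** 477–489.

Chen, J., Li, D., Liang, H. and Wang, S. (2015). Semiparametric GEE analysis in partially linear single-index models for longitudinal data. *Ann. Statist.* **43** 1682–1715.

Cheng, G., Zhou, L. and Huang, J. Z. (2014). Efficient semiparametric estimation in generalized partially linear additive models for longitudinal/clustered data. *Bernoulli* **20** 141–163.

Cheng, M.-Y., Honda, T. and Li, J. (2016). Efficient estimation in semivarying coefficient models for longitudinal/clustered data. *Ann. Statist.* **44** 1988–2017.

Dembo, A., Cover, T. M. and Thomas, J. A. (1991). Information theoretic inequalities. *IEEE Trans. Inform. Theory* **37** 1501–1518.

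Donoho, D. L., Johnstone, I. and Montanari, A. (2013). Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inform. Theory* **59** 3396–3433.

Drost, F. C., Klaassen, C. A. J. and Werker, B. J. M. (1997). Adaptive estimation in time-series models. *Ann. Statist.* **25** 786–817.

Efromovich, S. (1999). How to overcome the curse of long-memory errors. *IEEE Trans. Inform. Theory* **45** 1735–1741.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39** 42–47.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Gassiat, E. and Stoltz, G. (2024). The van Trees inequality in the spirit of Hájek and Le Cam. *Statist. Sci.* **39** 644–653.

Goldenshluger, A. V. and Polyak, B. T. (1993). Estimation of regression parameters with arbitrary noise. *Math. Methods Statist.* **2** 18–29.

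Gupta, S., Lee, J. C. H., Price, E. and Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. *Adv. Neural Inf. Process. Syst.* **35**.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* **6** 695–709.

Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* **25** 552–568.

Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory* **62** 3992–4002.

Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. *Biometrika* **87** 823–836.

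Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6** 587–600.

Villani, C. (2003). *Topics in Optimal Transportation.* Amer. Math. Soc.

Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Comput.* **23** 1661–1674.

Wang, N., Carroll, R. J. and Lin, X. (2005). Efficient semiparametric marginal estimation for longitudinal/clustered data. *J. Amer. Statist. Assoc.* **100** 147–157.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21** 163–179.

Young, E. H. and Shah, R. D. (2024). Sandwich boosting for accurate estimation in partially linear models for grouped data. arXiv:2307.11401.
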